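# What Does the Horizon Cost? Complexity Measures for Offline and Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite policy classes, Foster, Block and Misra (2024) showed that log-loss behavior cloning has horizon-independent sample complexity, and that online access to the expert cannot improve on it in the worst case. They asked for complexity measures that characterize offline and online imitation learning for arbitrary classes. We give such measures for the dependence on the horizon $H$. They apply to every class of stationary stochastic policies on a finite action set, in the realizable setting.

Offline, the minimax sample complexity is the fat-shattering dimension of the square roots of the action probabilities at scale $1/\sqrt H$, up to logarithmic factors and constants in the scale. Online, a recoverability parameter $\mu\le\sqrt H$ coarsens the scale to $1/\mu$. For fixed $\mu$, every learnable class needs either $O(1)$ or $\widetilde\Theta(H)$ online episodes, according to whether its sequential fat-shattering dimension is finite at all scales.

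Neither conclusion of the finite theory extends to general classes. For norm-bounded linear softmax policies with $\mu=1$, offline learning needs $\widetilde\Theta(H)$ trajectories and online learning needs $O(1)$. For other classes the gap is superpolynomial. Log-loss behavior cloning can also need $\Omega(H)$ trajectories on a one-parameter class for which $O(\log H)$ suffice.

## 1 Introduction

Imitation learning (IL) trains a policy to match an expert's performance, using only the expert's actions as supervision. It underlies much of robot learning, and next-token prediction is a special case. An *offline* learner receives recorded expert trajectories. An *online* learner runs its own policy and asks the expert to label the states it reaches. The classical view (Ross and Bagnell, 2010; Ross et al., 2011) is that offline errors compound over the horizon, and that online queries prevent this when the expert can recover from mistakes.

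Foster, Block and Misra (2024), henceforth FBM, revised this view. If the expert belongs to a finite class $\Pi$ and regret is normalized by the reward range, then behavior cloning with the logarithmic loss pays for $\log|\Pi|$ and not for $H$. They also gave classes of two policies on which online algorithms do no better.

For infinite classes, their guarantee uses a sup-norm cover at resolution of order $1/H$. They left open both the correct horizon dependence for nonparametric classes (their Appendix C.1) and the search for complexity measures that characterize offline and online IL (their Section 6.2).

The offline problem has since been settled for deterministic experts (Li, 2026). Recent accounts of the advantage of online IL change the model, by charging per label, adding label noise or dropping realizability (Appendix A). For stochastic experts in the original model, the basic question remains:

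> *Given a policy class, how many episodes does a long horizon cost, offline and online?*

### 1.1 Background: Offline and Online Imitation Learning

**Markov decision processes.** Fix an observation space $\mathcal X$, an action set $\mathcal A$ of finite size $A\ge2$, and a class $\Pi$ of stationary policies $\pi:\mathcal X\to\Delta(\mathcal A)$. An *instance* consists of an expert $\pi^\star\in\Pi$ and an MDP with horizon $H$ and rewards $r_h\in[0,1]$.

A state $s_h$ consists of an observation $x_h\in\mathcal X$ and an arbitrary auxiliary memory. The expert reads only $x_h$, while the learner sees the whole state. Thus $\Pi$ restricts the expert and places no restriction on the environment. Transition distributions are countably supported.

The learner does not know the MDP and never sees rewards. It may use and return randomized, history-dependent policies. We write $\mathbb P^\pi$ for the trajectory law of $\pi$ and $J(\pi)$ for its expected total reward.

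**Recoverability.** Let $G_h(s,a)=V_h^{\pi^\star}(s)-Q_h^{\pi^\star}(s,a)$. An instance is *$\mu$-recoverable* if $|G_h(s,a)|\le\mu$ everywhere. This is the signed recoverability condition of FBM. We take $\mu\in[1,\infty]$, where $\mu=\infty$ means no assumption.

**Protocols.** The learner gets $n$ episodes of one of three kinds.

- *Offline:* it observes independent trajectories of $\pi^\star$.
- *Online:* it executes a policy of its choice, then receives independent labels $a_h^\star\sim\pi^\star(x_h)$ for all $h$.
- *Intervention:* as in the online protocol, but during training it sees $a_h^\star$ before choosing $a_h$.

The first two are the protocols of FBM, and the third is the stronger one in which they prove their main lower bounds. Let $n_{\rm off}(\varepsilon,H,\mu)$ be the least $n$ for which some offline learner achieves
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\varepsilon H$$
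on every $\mu$-recoverable instance. Define $n_{\rm on}$ and $n_{\rm int}$ likewise. We have $n_{\rm int}\le\min\{n_{\rm off},n_{\rm on}\}$. An online learner cannot execute the expert, so $n_{\rm on}$ may exceed $n_{\rm off}$.

**Complexity measures.** For a real-valued class $\mathcal F$, the *fat-shattering dimension* $\mathrm{fat}(\mathcal F,\gamma)$ is the supremum of all $m$ for which there are points $z_1,\dots,z_m$ and levels $\theta_1,\dots,\theta_m$ such that
$$\forall\sigma\in\{\pm1\}^m\ \ \exists f\in\mathcal F\ \ \forall i:\qquad \sigma_i\,(f(z_i)-\theta_i)\ge\gamma .$$
The *sequential* dimension $\mathrm{sfat}(\mathcal F,\gamma)$ allows $z_i$ and $\theta_i$ to depend on $\sigma_{<i}$ (Rakhlin et al., 2015).

We regard $\Pi$ as the class of functions $(x,a)\mapsto\pi(a\mid x)$, and define
$$\varphi(p)=\sqrt{p+H/\mu^2},\qquad \Pi_\mu=\{\varphi\circ\pi:\pi\in\Pi\},\qquad \sqrt\Pi=\Pi_\infty .$$

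### 1.2 Contributions

1. **Offline IL.** For every class, $n_{\rm off}(\varepsilon,H,\infty)$ is governed by $\mathrm{fat}(\sqrt\Pi,1/\sqrt H)$. The lower bound also holds with interventions, so without recoverability interaction does not improve on this rate for any class (Theorem 2.1).

2. **Online IL.** For every class and every $\mu$, the online sample complexity lies between the ordinary and sequential dimensions of $\Pi_\mu$ at scale $1/\sqrt H$ (Theorem 3.1). For fixed $\mu$ it is bounded, nearly linear in $H$, or infinite, and we determine which case holds for each class (Theorem 3.2).

3. **The value of interaction.** Under a mild condition on the class, recoverability does not help an offline learner (Theorem 4.1). This gives polynomial and superpolynomial separations with realizability and full parameter sharing. In the other direction, adding one jump to a Lipschitz class forces nearly linear horizon dependence in high dimension, even with interventions (Theorem 4.2).

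4. **The logarithmic loss.** Log-loss behavior cloning can be suboptimal by a factor $H/\log H$ on a well-specified one-parameter class (Proposition 5.1).

These statements treat $\varepsilon$ and $A$ as fixed, and ignore logarithmic factors and constant factors in the scale. Table 1 gives examples.

| Logit class | Offline, any $\mu\ge1$ | Online, fixed $\mu$ |
|---|---|---|
| Thresholds on $\mathbb R$, with values $\pm1$ | $O(\log H)$ | $\widetilde\Theta(H)$ |
| Nondecreasing on $[0,1]$ | $\widetilde\Theta(\sqrt H)$ | $\widetilde\Theta(H)$ |
| $\langle\beta,x\rangle$, with $\beta,x$ in the unit ball of $\ell_2$ | $\widetilde\Theta(H)$ | $O(1)$ |
| $1$-Lipschitz on $[0,1]^d$ | $\widetilde\Theta(H^{d/2})$ | $O(1)$ |
| $\lvert f(x)\rvert\le1/\log(x+3)$ on $\mathbb N$ | $\exp(\Omega(H^{1/3}))$ | $O(1)$ |

*Table 1: Minimax number of episodes at a small fixed $\varepsilon$, for actions $\pm1$ and policies $\pi_f(1\mid x)=1/(1+3^{-f(x)})$ with $|f|\le1$.*

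### 1.3 Paper Organization

Section 2 treats offline IL and Section 3 treats online IL. Section 4 compares them. Section 5 discusses the logarithmic loss and open problems. Related work and all proofs are in the appendix.

**Notation.** We write $D_{\mathsf H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and $\mathrm{clip}$ for projection onto $[-1,1]$. The constants $c$ and $C$, and those hidden by $\lesssim$, are absolute. The notation $O$, $\Omega$ and $\Theta$ describes growth in $H$ for a fixed class and accuracy, and a tilde hides powers of $\log H$. Lipschitz constants refer to the sup norm.

## 2 The Horizon Dependence of Offline Imitation Learning

### 2.1 An Estimator and Its Supervised Learning Guarantee

Maximum likelihood is not optimal for general classes (Section 5.1), so we combine an empirical cover with a robust test. For a trajectory $o$, let
$$L_\pi(o)=\prod_h\pi(a_h\mid x_h),\qquad \psi_{\pi,\pi'}=\frac{L_\pi-L_{\pi'}}{L_\pi+L_{\pi'}},$$
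where $0/0=0$ throughout. Given $2n$ trajectories and a scale $\gamma$, the estimator has two steps.

1. Let $\nu$ be the empirical distribution of the $nH$ observations in the first $n$ trajectories. Choose a smallest $\mathcal C\subseteq\Pi$ such that every $\pi\in\Pi$ has some $\pi'\in\mathcal C$ with $\mathbb E_{x\sim\nu}D_{\mathsf H}^2(\pi(x),\pi'(x))\le\gamma^2$.
2. Return $\hat\pi\in\arg\min_{\pi\in\mathcal C}\max_{\pi'\in\mathcal C}\sum_{i=n+1}^{2n}\psi_{\pi',\pi}(o^i)$.

**Proposition 2.1.** *For every instance with $H\ge1$ and every $\gamma\in(0,1)$,*
$$\mathbb E\,D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\lesssim H\gamma^2+\frac{\mathrm{fat}(\sqrt\Pi,c\gamma/\sqrt A)\,\log(2A/\gamma)}{n}.$$

### 2.2 A Characterization for Every Policy Class

**Theorem 2.1 (Offline IL).** *For every class $\Pi$, $H\ge2$ and $\varepsilon\le1/20$,*
$$\frac{\mathrm{fat}(\sqrt\Pi,10/\sqrt H)}{8A\log(H+1)}\le n_{\rm int}(\varepsilon,H,\infty)\le n_{\rm off}(\varepsilon,H,\infty)\lesssim\frac{1+\mathrm{fat}\big(\sqrt\Pi,c\varepsilon/\sqrt{AH}\big)\log(AH/\varepsilon)}{\varepsilon^2}.$$

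The lower bound concerns expected regret for a reward fixed in advance. It therefore covers learners that replay demonstrations and never estimate the expert. It also holds when the dynamics are known.

### 2.3 Interpreting the Sample Complexity

The horizon sets the resolution at which the class must be learned. For deterministic policies, the dimension is the same at all small scales. For a finite class it never exceeds $\log_2|\Pi|$. This is why the horizon disappears from the theory in those two cases. A class with dimension $\gamma^{-d}$ at scale $\gamma$ needs $\widetilde\Theta(H^{d/2})$ trajectories.

For deterministic experts, even the factor $\log H$ can be removed (Hanneke et al., 2026; Li, 2026). Li lists randomized policies as an open extension. For them the logarithm is necessary in general MDPs.

**Proposition 2.2.** *There is a class with two actions and $\mathrm{fat}(\sqrt\Pi,\gamma)\le4$ for all $\gamma>0$, for which $n_{\rm off}(1/20,H,\infty)=\Theta(\log H)$.*

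### 2.4 Proving Theorem 2.1: Why Is the Scale $1/\sqrt H$?

For the lower bound, the environment picks one point of a shattered set and shows it repeatedly. After $H/2$ steps, the action frequencies determine the square roots of the action probabilities to accuracy $1/\sqrt H$, and the reward checks them. Each training episode concerns a single point, so it carries only $O(A\log H)$ bits.

For the upper bound, the difficulty is that later observations depend on the randomness in earlier actions. This lets a simple class fit the noise of a whole trajectory. The first step of the estimator ignores actions, so we can analyze it by swapping entire trajectories. The second step compares only candidates fixed in advance. Neither step needs a sequential complexity measure.

## 3 The Horizon Dependence of Online Imitation Learning

### 3.1 A Regret Decomposition for All Values of $\mu$

For arrays $e,e'$ with entries in $[0,1]$, let
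$$\rho^2(e,e')=\sum_j\big(\varphi(e_j)-\varphi(e'_j)\big)^2 .$$
Along a trajectory, we identify a policy with the $H\times A$ array of its action probabilities.

**Lemma 3.1.** *On every $\mu$-recoverable instance, every policy $\hat\pi$ satisfies*
$$J(\pi^\star)-J(\hat\pi)\le13H\sqrt{A\cdot\mathbb E^{\hat\pi}\min\{1,\rho^2(\hat\pi,\pi^\star)\}}.$$

To interpret this, note that $\sqrt H\varphi'(p)$ is of order $\min\{\mu,\sqrt{H/p}\}$. A persistent error in a probability $p$ matters only if it exceeds both $1/\mu$, so that it can be costly, and $\sqrt{p/H}$, so that the environment can detect it. With $\kappa=\min\{\mu,\sqrt H\}$, we have
$$\kappa/3\le\sqrt H\,\varphi'(p)\le\mu/2\qquad\text{for }p\in(0,1].\tag{1}$$

### 3.2 An Online Algorithm and a Lower Bound

A standard reduction to online regression estimates probabilities to accuracy $1/\mu$ at an extra cost of $\mu^2$ in the number of episodes. We avoid this cost by comparing forecasters in pairs, over whole episodes.

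Lemma B.3, applied to $\Pi_\mu$ at scale $\gamma$, gives finitely many *forecasters*. They read the pairs $(x_h,a)$ in order, across all episodes, and output guesses for $\pi^\star(a\mid x_h)$. On every sequence, one of them is always within $4\gamma$ of the truth after applying $\varphi$. Within an episode, we identify a forecaster with its array $e\in[0,1]^{H\times A}$.

Start with uniform weights $\nu_1$. In episode $t=1,\dots,n$, do the following.

1. At step $h$, let $\hat p_{h,a}$ be a $\nu_t$-weighted median of the guesses $e_{h,a}$. Sample an action from the distribution closest to $\hat p_h$ in $\rho$.
2. When the labels arrive, set $y_{h,a}=\mathbb 1\{a_h^\star=a\}$ and compute
$$S(e,e')=\sum_j\frac{\varphi(e_j)-\varphi(e_j')}{\varphi(e_j)+\varphi(e_j')}\,(2y_j-e_j-e'_j),\qquad \Gamma(e,e')=\mathrm{clip}\Big(\frac{S(e,e')}{192\,(1+\rho^2(e,e'))}\Big).$$
3. Set $g_t(e)=\sum_{e'}\nu_t(e')\Gamma(e,e')$ and $\nu_{t+1}(e)=\nu_t(e)(1+g_t(e)/2)$.

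Return the policy used in a uniformly random episode. Since $\Gamma$ is antisymmetric, the weights always sum to one.

**Theorem 3.1 (Online IL).** *For every class $\Pi$, $H\ge2$, $\mu\in[1,\infty]$ and $\varepsilon\le1/20$, let $L=1+\mathrm{sfat}\big(\Pi_\mu,c\varepsilon/(A\sqrt H)\big)$. Then*
$$\frac{\mathrm{fat}(\Pi_\mu,10/\sqrt H)}{8A\log(H+1)}\le n_{\rm int}(\varepsilon,H,\mu)\le n_{\rm on}(\varepsilon,H,\mu)\lesssim\frac{AL}{\varepsilon^2}\log\frac{AHL}{\varepsilon}.$$

By (1), when $\mu\le\sqrt H$ both sides are dimensions of $\Pi$ itself at a scale proportional to $1/\mu$.

### 3.3 A Trichotomy

The two bounds in Theorem 3.1 match when the ordinary and sequential dimensions are comparable. The next result shows that the sequential dimension is what decides horizon independence.

**Theorem 3.2 (Trichotomy).** *Fix $\mu\in[1,\infty)$. Every class $\Pi$ falls into exactly one of the following cases.*

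1. *$\mathrm{sfat}(\Pi,\gamma)<\infty$ for all $\gamma>0$. Then $n_{\rm on}(\varepsilon,H,\mu)=O(1)$ for every $\varepsilon>0$.*
2. *$\mathrm{fat}(\Pi,\gamma)<\infty$ for all $\gamma>0$, but $\mathrm{sfat}(\Pi,\alpha)=\infty$ for some $\alpha>0$. Then for every $\varepsilon\le\alpha/16$,*
$$\frac{c\,\alpha^3H}{\log(H/\alpha)}-1\le n_{\rm on}(\varepsilon,H,\mu)=O(H).$$
3. *$\mathrm{fat}(\Pi,\alpha)=\infty$ for some $\alpha>0$. Then $n_{\rm on}(\alpha/600,H,\mu)=\infty$ for all $H\ge(30/\alpha)^2$.*

In particular, no class has online sample complexity of order $\log H$ or $\sqrt H$ at all small accuracies. Both rates occur offline.

### 3.4 Proof Sketch for Theorem 3.2

The main step is the lower bound in case 2. An MDP is fixed across episodes, so it cannot directly play the adaptive adversary of online learning. It can, however, infer the learner's progress from its actions.

We divide one path of a deep shattered tree into levels. The environment tests the learner in short blocks and moves it up one level whenever it performs well. During training, the learner cannot pass a level it has never seen, so it gains at most one level per episode. At deployment, good performance requires passing $\Omega(H/\log H)$ levels.

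## 4 Benefits and Limits of Online Interaction

### 4.1 Recoverability Does Not Help Offline Learners

To compare the protocols under the same assumptions, we need an offline lower bound on recoverable instances. One further degree of freedom in the class is enough.

**Definition 4.1.** Let $\Pi_0$ be a policy class on $\mathcal X_0\subset\mathcal X$. A point $x_0\notin\mathcal X_0$ is a *spare observation of width $\alpha$ over $\Pi_0$* if there are $u_+,u_-\in\Delta(\mathcal A)$ and an action $b$ with two properties. First, $u_+(b)-u_-(b)\ge2\alpha$. Second, for each $\pi\in\Pi_0$ and each sign $\xi$, some member of $\Pi$ equals $\pi$ on $\mathcal X_0$ and $u_\xi$ at $x_0$.

Any class $\Pi_0$ can be extended in this way by adding a single observation.

**Theorem 4.1.** *Suppose $\Pi$ has a spare observation of width $\alpha$ over $\Pi_0$. If $H\ge2$ and*
$$1\le n\le\frac{\mathrm{fat}\big(\sqrt{\Pi_0},\sqrt{3\log(32n/\alpha)/H}\big)}{8A\log(H+1)},$$
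*then every offline learner with $n$ trajectories has expected regret at least $\alpha H/32$ on some $1$-recoverable instance.*

In the construction, the environment detects a small bias in the learner's action frequencies. It then moves to an observation that the expert almost never reaches, where the learner makes a large error.

**Corollary 4.1.** *The entries of Table 1 hold for every sufficiently small fixed $\varepsilon$. Uniformly over $\mu$ above a constant, both $n_{\rm on}$ and $n_{\rm int}$ are $\widetilde\Theta(\min\{\mu^2,H\})$ for the linear class, and $\widetilde\Theta(\min\{\mu,\sqrt H\}^d)$ for the Lipschitz class.*

For these two classes, interaction gives a polynomial saving exactly when $\mu$ is polynomially smaller than $\sqrt H$. The offline lower bound for the linear class uses only $O(H)$ coordinates. It therefore applies to norm-bounded linear models whose dimension is at least of the order of the horizon.

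### 4.2 Limits of Interventions

A learner with interventions can pass the tests of Section 3.4 by copying the expert. One might expect this to remove the linear horizon dependence in general. It does not.

Let $\Pi^{\rm jump}_d$ have actions $\pm1$ and observations $(u,z)\in[0,1]\times[0,1]^d$. Its policies have mean action
$$\tfrac12\,\mathrm{sign}(\theta-u)+f(z),\qquad \theta\in[0,1],\quad f\text{ is $1$-Lipschitz},\quad |f|\le\tfrac14 .$$
The jump alone is learnable from $O(\log H)$ offline trajectories. The Lipschitz part alone is learnable from $O(1)$ online episodes.

**Theorem 4.2.** *For $d>8$, the class $\Pi_d^{\rm jump}$ has $n_{\rm int}(1/40,H,1)=\Omega(H^{1-8/d}/\log H)$.*

The Lipschitz part puts a faint watermark on the expert's actions. A learner that uses the expert's action to pass a test also copies the watermark. The environment measures the watermark and subtracts the credit obtained in this way.

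## 5 Discussion

### 5.1 When Is Log-Loss Behavior Cloning Suboptimal?

Consider the noisy thresholds of Table 1, with $\pi_\theta(1\mid x)=3/4$ if $x<\theta$ and $1/4$ otherwise. Their fat-shattering dimension is at most one, so $O(\log H)$ trajectories suffice by Theorem 2.1.

**Proposition 5.1.** *For each $H\ge9$ there is an instance of this class with the following property. If $n\le(H-1)/8$, then with probability at least $1-ne^{-(H-1)/32}$, every minimizer of the log loss has regret $H/2$.*

The observation in this instance is a discounted sum of past actions. A single threshold can then explain all of the noise in one trajectory, and this outweighs the evidence in the others.

### 5.2 Conclusion and Future Work

For stationary classes, the horizon determines how accurately the expert's probabilities must be learned. Offline learning requires accuracy $1/\sqrt H$. Online learning under recoverability requires only accuracy $1/\mu$, but depends on the sequential complexity of the class.

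Several questions remain open.

- Our bounds are not tight in $\varepsilon$ or $A$, and our algorithms are not computationally efficient.
- When $\mu$ grows with $H$, Theorem 3.1 leaves a gap for classes whose two dimensions differ.
- We do not classify every class under recoverability in the intervention protocol, or in the offline protocol when there is no spare observation.
- The lower bounds choose a worst-case MDP. Fixed dynamics, such as token concatenation, may be easier.
- Arbitrary non-stationary classes are not covered.

## A Additional Related Work

**Infinite classes.** For deterministic autoregressive experts, Joshi et al. (2025) proved a bound of order VC dimension times $\log H$. Hanneke et al. (2026) removed the dependence on $H$. Li (2026) obtained the optimal rate, and Altabaa et al. (2026) attained it by bagging for binary tokens.

The closest work on stochastic experts is Doron-Arad et al. (2026). They reduce learning the final token to KL error $\varepsilon$ to one-step learning at error $\varepsilon/H$, and construct finite classes for which this change of scale is necessary. This anticipates the scale $1/\sqrt H$. Their reduction keeps one token per trajectory, so it gives a bound of order $H$ for a typical parametric class, and their lower bounds concern particular classes. They also use a sharper result of Dewasurendra for logistic generators, based on ρ-estimation. Theorem 2.1 bounds regret from both sides for every class.

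**Benefits of interaction.** Rajaraman et al. (2021) separate offline and online IL for non-stationary tabular policies. Their idea of a state reached only through a mistake is used in Theorem 4.1. Other separations use per-state annotation costs (Li and Zhang, 2025), noisy feedback (Sriraman et al., 2026), misspecification (Zhang et al., 2026), or realizability of values instead of policies (Viano et al., 2026). Ours count episodes and use clean labels from a realizable stationary expert.

**Techniques.** Sample splitting with empirical covers follows Rakhlin et al. (2017) and Bilodeau et al. (2023). The selection rule in Section 2.1 is a form of ρ-estimation (Baraud et al., 2017) with the test statistic of Suresh (2021). Rohatgi et al. (2025) applied ρ-estimation to IL.

The forecasters of Lemma B.3 are those of Ben-David et al. (2009) and Rakhlin et al. (2015). Our weight update has the form of Prod (Cesa-Bianchi et al., 2007). Lemma B.4 is in the spirit of the threshold arguments of Daskalakis and Golowich (2022). The watermark test is inspired by fingerprinting (Bun et al., 2014). The upper bounds in Theorem 3.2 are direct uses of DAgger and forward training.

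## B Technical Tools

We use the performance difference identity $J(\pi^\star)-J(\pi)=\mathbb E^\pi\sum_hG_h(s_h,a_h)$, which holds for history-dependent $\pi$. We also use $D_{\mathsf{TV}}^2\le D_{\mathsf H}^2\le D_{\mathsf{KL}}$.

**Lemma B.1 (Mendelson and Vershynin, 2003, Theorem 1).** *Let $\mathcal F$ take values in $[-1,1]$, let $\nu$ be a probability measure, and let $t\in(0,1)$. Every subset of $\mathcal F$ that is $t$-separated in $L_2(\nu)$ has size at most $(2/t)^{C\,\mathrm{fat}(\mathcal F,ct)}$.*

**Lemma B.2 (Foster, Han, Qian and Rakhlin, 2024, Lemma D.2).** *Let $P,Q$ be laws of a finite sequence, with conditional laws $P_i,Q_i$ for its $i$th term given the past. Then $D_{\mathsf H}^2(P,Q)\le7\,\mathbb E_P\sum_iD_{\mathsf H}^2(P_i,Q_i)$.*

**Lemma B.3 (Forecasters).** *Let $\mathcal F$ take values in an interval of length at most one, let $\gamma\le1$, and suppose $\mathrm{sfat}(\mathcal F,\gamma)\le L$. There are at most $(3m/\gamma)^L$ rules that map $z_1,\dots,z_t$ to a point of the interval, with the following property. For every $f\in\mathcal F$ and every sequence $z_1,\dots,z_m$, some rule is within $4\gamma$ of $f(z_t)$ for all $t$.*

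**Proof.** Split the interval into $\lceil1/\gamma\rceil$ bins of length at most $\gamma$. For nonempty $\mathcal V\subseteq\mathcal F$ and a point $z$, call a bin *heavy* if $\{f\in\mathcal V:f(z)\in\text{bin}\}$ is nonempty and has the same sequential dimension as $\mathcal V$. Two heavy bins are less than $2\gamma$ apart, since otherwise their trees could be joined under $z$ to form a deeper one.

A rule is specified by at most $L$ exceptional rounds and a bin for each. It starts with $\mathcal V=\mathcal F$. In an exceptional round it predicts a point of the specified bin and restricts $\mathcal V$ to that bin. In other rounds it predicts a point of a heavy bin, or a default value if there is none. There are at most $(1+m\lceil1/\gamma\rceil)^L$ rules.

Given $f$ and the sequence, declare a round exceptional when the ordinary prediction would err by more than $4\gamma$, and specify the bin of $f(z_t)$. That bin is not heavy, so the dimension of $\mathcal V\ni f$ drops. This happens at most $L$ times. ∎

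**Lemma B.4 (Regular trees).** *Suppose $\mathrm{sfat}(\Pi,\alpha)=\infty$. For every $K$ and $\eta>0$, there is a binary tree of depth $K$ whose nodes $v$ carry an observation $x_v$, an action $b_v$ and distributions $u_v^\pm$, such that:*

- *$u_v^+(b_v)-u_v^-(b_v)\ge2\alpha$ at every node;*
- *for every path $\sigma\in\{\pm1\}^K$, some $\pi_\sigma\in\Pi$ has $\|\pi_\sigma(x_v)-u_v^{\sigma_k}\|_1\le\eta$ for all $k$, where $v=\sigma_{<k}$.*

**Proof.** All dimensions are at scale $\alpha$, and the empty class has dimension $-1$. We first show that $\mathrm{sfat}(\mathcal F\cup\mathcal G)\ge k+l$ implies $\mathrm{sfat}(\mathcal F)\ge k$ or $\mathrm{sfat}(\mathcal G)\ge l$. This is immediate if $k=0$ or $l=0$. Otherwise, apply the claim for $(k-1,l)$ on each side of the root of a shattered tree. Either $\mathcal G$ has dimension at least $l$ on one side, or $\mathcal F$ has dimension at least $k-1$ on both.

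Partition $\Delta(\mathcal A)$ into $m$ cells of $\ell_1$-diameter at most $\eta$. Set $d_0=0$ and $d_K=md_{K-1}+1$. We show by induction that every subclass of dimension at least $d_K$ has the required tree.

Take the root $(x,b,\theta)$ of a shattered tree. Each of the two subclasses $\{\pi:\pm(\pi(b\mid x)-\theta)\ge\alpha\}$ has dimension at least $md_{K-1}$. Split each according to the cell of $\pi(x)$. By the first paragraph, one part on each side has dimension at least $d_{K-1}$. Let $u^\pm$ be $\pi(x)$ for any member of that part, and recurse on the two parts. ∎

## C Proofs from Section 2

### C.1 Proof of Proposition 2.1

In this subsection $\mu=\infty$, so $\rho^2(\pi,\pi')=\sum_hD_{\mathsf H}^2(\pi(x_h),\pi'(x_h))$. Apply Lemma B.1 to $\sqrt\Pi$ under $\nu\times\mathrm{Unif}(\mathcal A)$ with $t=\gamma/\sqrt A$. For every $\nu$, it gives a cover of the kind used by the estimator, of size at most $N$, where
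$$\log N\lesssim\mathrm{fat}(\sqrt\Pi,c\gamma/\sqrt A)\log(2A/\gamma).$$

**Step 1: The cover generalizes.** Let $\ell_\pi(o)=\min\{1,\rho^2(\pi,\pi^\star)\}$. Write $P$ for expectation under $\mathbb P^{\pi^\star}$, $P_n$ for the average over the first $n$ trajectories, and $P_n'$ for the average over an independent copy of them. By Jensen's inequality,
$$\mathbb E\sup_\pi(P\ell_\pi-12P_n\ell_\pi)\le\mathbb E\sup_\pi(P_n'\ell_\pi-12P_n\ell_\pi).$$

Pair each trajectory with its copy, and condition on the unordered pairs. Take a cover $\mathcal C'$ for their pooled observations. If $\pi'\in\mathcal C'$ covers $\pi$, then $\ell_\pi\le2\ell_{\pi'}+2\rho^2(\pi,\pi')$, and the same holds with the roles exchanged. Hence
$$P_n'\ell_\pi-12P_n\ell_\pi\le2(P_n'\ell_{\pi'}-3P_n\ell_{\pi'})+24H\gamma^2 .$$

The pairs are ordered independently and uniformly. For $u,v\in[0,1]$ in random order,
$$\mathbb E\,e^{(u-3v)/2}=e^{-(u+v)/2}\cosh(u-v)\le1 .$$
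It follows that $\mathbb E\max_{\pi'\in\mathcal C'}(P'_n\ell_{\pi'}-3P_n\ell_{\pi'})\le2\log N/n$.

Let $\pi_0$ be the member of $\mathcal C$ that covers $\pi^\star$. Then $P_n\ell_{\pi_0}\le H\gamma^2$, so $\eta:=P\ell_{\pi_0}$ satisfies
$$\mathbb E\,\eta\le36H\gamma^2+4\log N/n.\tag{2}$$

**Step 2: Passing to trajectory laws.** Let $\tilde\pi$ follow $\pi_0$ while the running sum $\rho^2(\pi_0,\pi^\star)$, including the current step, is at most one. Afterwards it follows $\pi^\star$. Lemma B.2 gives $D_{\mathsf H}^2(\mathbb P^{\pi^\star},\mathbb P^{\tilde\pi})\le7\eta$.

The event $\{\rho^2(\pi_0,\pi^\star)>1\}$ has probability at most $\eta$ under $\pi^\star$. It therefore has probability at most $(\sqrt\eta+\sqrt{7\eta})^2\le16\eta$ under $\tilde\pi$. The laws $\mathbb P^{\tilde\pi}$ and $\mathbb P^{\pi_0}$ agree outside this event, so their squared Hellinger distance is at most $32\eta$. Thus
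$$v:=D_{\mathsf H}^2(\mathbb P^{\pi_0},\mathbb P^{\pi^\star})\le78\eta.\tag{3}$$

**Step 3: Selection.** Condition on the first sample, and let $P_n$ now denote the average over the second. Fix $\pi\in\mathcal C$, and write $p,q,p^\star$ for the trajectory laws of $\pi_0,\pi,\pi^\star$. The transition probabilities cancel, so $\psi:=\psi_{\pi_0,\pi}=(p-q)/(p+q)$.

Let $\Delta_\pi=\sum(p-q)^2/(p+q)\ge D_{\mathsf H}^2(p,q)$. Then $\mathbb E_p\psi=\Delta_\pi/2$ and $\mathbb E_p\psi^2\le\Delta_\pi$. With $\delta=\sqrt{p^\star}-\sqrt p$, we have $p^\star-p=\delta^2+2\delta\sqrt p$ and $p^\star\le2p+2\delta^2$. Cauchy–Schwarz and $|\psi|\le1$ give
$$\mathbb E_{p^\star}\psi\ge\Delta_\pi/2-v-2\sqrt{v\Delta_\pi}\ge\Delta_\pi/4-5v,\qquad \mathbb E_{p^\star}\psi^2\le2\Delta_\pi+2v .$$

Using $e^{-t}\le1-t+t^2$ for $|t|\le1$, we get $\mathbb E_{p^\star}e^{-\psi/16}\le\exp(-(\Delta_\pi/8-6v)/16)$. Consequently,
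$$\zeta:=\max_{\pi\in\mathcal C}\big(\Delta_\pi/8-P_n\psi_{\pi_0,\pi}\big)\qquad\text{satisfies}\qquad\mathbb E\,\zeta\le6v+16\log N/n .$$

By antisymmetry, $\max_{\pi'}P_n\psi_{\pi',\pi_0}\le\zeta$. The definition of $\hat\pi$ then gives $P_n\psi_{\pi_0,\hat\pi}\le\zeta$, so $\Delta_{\hat\pi}\le16\zeta$. Hence $D_{\mathsf H}^2(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})\le32\zeta+2v$. Combining this with (2) and (3) completes the proof. ∎

### C.2 Proof of Theorem 2.1

Regret is at most $H\cdot D_{\mathsf{TV}}(\mathbb P^{\hat\pi},\mathbb P^{\pi^\star})$. Proposition 2.1 with $\gamma=c\varepsilon/\sqrt H$ therefore gives the upper bound. The lower bound is the case $\mu=\infty$ of the next lemma.

**Lemma C.1.** *Let $H\ge2$, $\gamma=10/\sqrt H$, and let $m$ be an integer with $1\le m\le\mathrm{fat}(\Pi_\mu,\gamma)$. If $n\le m/(8A\log(H+1))$, then every learner with interventions has expected regret greater than $H/20$ on some $\mu$-recoverable instance.*

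**Proof.** Choose $(x_i,b_i,\theta_i)_{i\le m}$ and policies $\pi_\sigma$ with
$$\sigma_i\big(\varphi(\pi_\sigma(b_i\mid x_i))-\theta_i\big)\ge\gamma\qquad\text{for all }\sigma,i.$$
Draw $\sigma$ uniformly and let $\pi^\star=\pi_\sigma$. Put $T=\lfloor H/2\rfloor$, so that $T\ge H/3$ and $H-T\le2T$.

The MDP draws $i$ uniformly and shows $x_i$ at every step. Its memory stores $i$ and counts the uses of $b_i$ in the first $T$ steps. Let $\bar p$ be the resulting frequency. The first $T$ rewards are zero, and each later reward is
$$\tfrac12+\tfrac12\,\sigma_i\,\mathrm{clip}\big((\varphi(\bar p)-\theta_i)/\gamma\big).$$

*Recoverability.* One action changes $\bar p$ by at most $1/T$, and does not affect the expert's later actions. By (1), it changes the total reward by at most
$$(H-T)\cdot\frac1{2\gamma}\cdot\frac{\mu}{2\sqrt H}\cdot\frac1T\le\frac\mu{20}.$$

*The expert's reward.* Let $p=\pi_\sigma(b_i\mid x_i)$. If $p>0$, then $\mathbb E|\varphi(\bar p)-\varphi(p)|\le\mathbb E|\bar p-p|/\sqrt p\le1/\sqrt T$. If $p=0$, the left side is zero. So each later reward has mean at least $1-1/(2\gamma\sqrt T)>0.9$.

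*The learner's reward.* Let $\mathcal D$ record, for each training episode, the index $i$ and the histogram of the $H$ labels. The dynamics do not depend on $\sigma$, and the order of the labels is uniform given their histogram. The whole training process can therefore be simulated from $\mathcal D$ and independent randomness.

The indices are independent of $\sigma$, each histogram takes at most $(H+1)^A$ values, and the signs $\sigma_i$ are independent. Hence
$$\sum_iI(\sigma_i;\mathcal D)\le I(\sigma;\mathcal D)\le nA\log(H+1)\le m/8 .$$
By Pinsker's and Jensen's inequalities, any guesses $\hat\sigma_i\in[-1,1]$ computed from $\mathcal D$ and independent randomness satisfy
$$\frac1m\sum_i\mathbb E\,\frac{1+\sigma_i\hat\sigma_i}2\le\frac12+\frac1m\sum_i\sqrt{I(\sigma_i;\mathcal D)/2}\le\frac34.\tag{4}$$

The clipped statistic produced by rolling out $\hat\pi$ at index $i$ is such a guess. The regret averaged over $\sigma$ is thus at least $(H/2)(0.9-0.75)>H/20$. ∎

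### C.3 Proof of Proposition 2.2

Let $\mathcal X$ be the disjoint union of a point $\bot$ and the planes $\mathbb F_q^2$, for $q$ prime. Actions are $\pm1$. For a non-vertical line $\ell$ in one of the planes and a sign $\xi$, the policy $\pi_{\ell,\xi}$ has mean action $\xi/2$ on $\ell$ and zero elsewhere.

**Dimension.** At each point of a shattered set, one of the two sides contains only the mean $1/2$, or only the mean $-1/2$. Give the point one such sign as its type. Points of the same type have distinct observations. Three points of one type can all take their extreme value, so they are collinear. But then two of them cannot take it without the third. A shattered set therefore has at most four points, and Theorem 2.1 gives the upper bound.

**Lower bound.** Choose a prime $q\in[H/4,H/2]$, and draw $(\ell,\xi)$ uniformly. For $h\le q$, the observation is $(h,Y_h)$ with $Y_h$ independent and uniform in $\mathbb F_q$. Afterwards it is $\bot$. The memory stores the history.

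Let $a_\ell$ be the action at the first observation on $\ell$, or zero if there is none. Each of the last $H-q$ steps pays $(1+\xi a_\ell)/2$, and the other steps pay zero. The expert has $\mathbb E[\xi a_\ell]\ge(1-1/e)/2>0.3$.

Let $\mathbb E_0$ denote expectation when all training actions are fair signs. Let $R_{\ell,\xi}$ be the likelihood ratio of the data with respect to this law. By independence,
$$\mathbb E_0[R_{\ell,\xi}R_{\ell',\xi'}]=\Big(1+\frac{\xi\xi'}{4q}\Big)^{n|\ell\cap\ell'|}.$$
So $\Lambda_\ell=(R_{\ell,+}-R_{\ell,-})/2$ satisfies $\mathbb E_0[\Lambda_\ell\Lambda_{\ell'}]\le\sinh(n|\ell\cap\ell'|/(4q))$. For any set $\mathcal L$ of at most $q$ lines,
$$\mathbb E_0\Big(\sum_{\ell\in\mathcal L}\Lambda_\ell\Big)^2\le q\sinh(n/4)+q^2\sinh\big(n/(4q)\big)\le qe^{n/4}.$$

Condition on the deployment observations, and let $\mathcal L_h$ be the set of lines first hit at step $h$. It has at most $q$ members. By Cauchy–Schwarz, the learner has
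$$\mathbb E[\xi a_\ell]=\frac1{q^2}\sum_{h\le q}\mathbb E_0\Big[a_h\sum_{\ell\in\mathcal L_h}\Lambda_\ell\Big]\le\frac{e^{n/8}}{\sqrt q}.$$
For $n\le\log H$ this tends to zero. The regret is then at least $(H/4)(0.3-o(1))$, which exceeds $H/20$ for large $H$. ∎

## D Proofs from Section 3

### D.1 Proof of Lemma 3.1

Let $\eta=\mathbb E^{\hat\pi}\min\{1,\rho^2(\hat\pi,\pi^\star)\}$. Let $\tilde\pi$ follow $\hat\pi$ while the running sum $\rho^2$, including the current step, is at most one, and follow $\pi^\star$ afterwards. Coupling the two rollouts until the switch gives $J(\tilde\pi)-J(\hat\pi)\le H\eta$.

From now on, expectations are under $\tilde\pi$. Let $q_h$ and $p_h$ be the action distributions of $\tilde\pi$ and $\pi^\star$ at step $h$, and put $\delta_{h,a}=\varphi(q_{h,a})-\varphi(p_{h,a})$. The same coupling gives $\mathbb E\sum_{h,a}\delta_{h,a}^2\le\eta$. Writing $G_h$ for $G_h(s_h,\cdot)$, define
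$$X=\mathbb E\sum_h\langle q_h,G_h^2\rangle,\qquad Y=\mathbb E\sum_h|\langle q_h,G_h\rangle| .$$
Then $J(\pi^\star)-J(\tilde\pi)\le Y$.

We have $\langle p_h,G_h\rangle=0$ and $q-p=2\delta\varphi(q)-\delta^2$. Also $|G_h|\le H$ and $(H/\mu^2)G_h^2\le H$. Cauchy–Schwarz gives
$$Y\le H\eta+2\sqrt{\eta\,(X+AH^2)}.\tag{5}$$

Next let $M_h=\sum_{l<h}r_l+V_h^{\pi^\star}(s_h)\in[0,H]$. Given the history through $a_h$, the mean of $M_{h+1}$ is $M_h-G_h(s_h,a_h)$. By Jensen's inequality,
$$\mathbb EM_{h+1}^2\ge\mathbb EM_h^2-2H\,\mathbb E|\langle q_h,G_h\rangle|+\mathbb E\langle q_h,G_h^2\rangle .$$
Summing over $h$ yields $X\le H^2+2HY$.

Substitute this into (5), and use $2\sqrt{2\eta HY}\le Y/2+4H\eta$. This gives $Y\le10H\eta+4H\sqrt{(A+1)\eta}$. Since $\eta\le1$ and $A\ge2$, the regret is at most $Y+H\eta\le13H\sqrt{A\eta}$. ∎

### D.2 Proof of Theorem 3.1

The lower bound is Lemma C.1. For the upper bound, take $\gamma=c\varepsilon/(A\sqrt H)$ and $v=16\gamma^2AH\le1$. Lemma B.3 gives $N\le(3nAH/\gamma)^L$ forecasters. We convert their predictions to $[0,1]$ by $\varphi^{-1}$.

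Fix an episode $t$. Condition on the earlier episodes, and on the states and actions of this one. Let $p$ be the expert's array. The labels do not influence the rollout, so the rows of $y$ are independent with $\mathbb Ey=p$. Define
$$U_t=\sum_{e'}\nu_t(e')\min\{1,\rho^2(e',p)\}.$$

**Step 1: One comparison.** Fix $e,e'$, and put $D=\rho^2(e,e')$ and $W=\rho^2(e,p)$. Suppose $W\le v$. Let $c_j$ be the fraction in the definition of $S$. Then
$$S=D+2\sum_jc_j(y_j-e_j),\qquad |c_j|\le1,\qquad\sum_jc_j^2\varphi(e_j)^2\le D .$$
With $\delta_j=\varphi(p_j)-\varphi(e_j)$, we have $p_j-e_j=\delta_j^2+2\delta_j\varphi(e_j)$ and $p_j\le2\varphi(e_j)^2+2\delta_j^2$. Therefore
$$|\mathbb ES-D|\le2W+4\sqrt{WD},\qquad\mathrm{Var}(S)\le4\sum_jc_j^2p_j\le8(D+W).$$
Since $W\le1$, it follows that
$$\mathbb ES\ge D/2-10W,\qquad\mathbb ES^2\le16(D+W)^2+8(D+W)\le24(D+W)(1+D).$$

Put $K=192$ and $z=S/(K(1+D))$, so that $\Gamma=\mathrm{clip}(z)$. We have $\Gamma\ge z-z^2$ and $\Gamma^2\le z^2$. Hence
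$$(1+\Gamma/2)^{-1}\le1-\Gamma/2+\Gamma^2/2\le1-z/2+z^2 .$$
Taking expectations,
$$\mathbb E(1+\Gamma/2)^{-1}\le1-\frac1{8K}\cdot\frac D{1+D}+\frac{41W}{8K}.$$

The triangle inequality for $\rho$ gives $D/(1+D)\ge\frac14\min\{1,\rho^2(e',p)\}-W/2$. Average over $e'\sim\nu_t$ and use the convexity of $u\mapsto(1+u/2)^{-1}$. Whenever $\rho^2(e,p)\le v$, we obtain
$$\mathbb E\,(1+g_t(e)/2)^{-1}\le\exp\Big(-\frac{U_t}{32K}+\frac{6v}K\Big).\tag{6}$$

**Step 2: Summing over episodes.** The accurate forecaster depends on the realized observations, so we sum over all of them. Define
$$Z(e)=\prod_{t=1}^n\mathbb 1\{\rho^2(e,p)\le v\text{ in episode }t\}\;\frac{\exp\big(U_t/(32K)-6v/K\big)}{1+g_t(e)/2}.$$
By (6) and iterated conditioning, $\mathbb EZ(e)\le1$ for each $e$.

On every outcome, some forecaster makes all the indicators equal to one. It also satisfies $\prod_t(1+g_t(e)/2)=N\nu_{n+1}(e)\le N$. Hence
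$$\mathbb E\exp\Big(\sum_t\frac{U_t}{32K}-\frac{6nv}K\Big)\le N\sum_e\mathbb EZ(e)\le N^2 .$$
By Jensen's inequality,
$$\frac1n\sum_t\mathbb EU_t\lesssim\frac{\log N}n+v.\tag{7}$$

**Step 3: The median is accurate.** Put $d_j=(\varphi(\hat p_j)-\varphi(p_j))^2$ and $d=\sum_jd_j$. Let $F(e)$ be the sum of $d_j$ over the coordinates at which $(\varphi(e_j)-\varphi(p_j))^2\ge d_j$. Then $F(e)\le\min\{d,\rho^2(e,p)\}$.

Since $\hat p_j$ is a weighted median and $\varphi$ is increasing, each coordinate is counted by at least half of the weight. So $\sum_e\nu_t(e)F(e)\ge d/2$. For $d>0$, concavity gives $\min\{1,F(e)\}\ge(F(e)/d)\min\{1,d\}$. Therefore $\min\{1,d\}\le2U_t$.

Replacing $\hat p_h$ by the closest distribution at most doubles its distance to $p_h$. The policy $\hat\pi^t$ of episode $t$ thus satisfies $\min\{1,\rho^2(\hat\pi^t,\pi^\star)\}\le8U_t$ on its own rollout.

By Lemma 3.1, (7) and Jensen's inequality,
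$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\lesssim H\sqrt{\frac{AL\log(3nAH/\gamma)}n+\gamma^2A^2H}.$$
For sufficiently small $c$ and the stated $n$, the regret is at most $\varepsilon H$. ∎

### D.3 The Ladder Construction

Theorems 3.2 and 4.2 use the same kind of MDP, which we call a *ladder*. It is determined by hidden independent uniform signs $\sigma_1,\dots,\sigma_{H^2}$.

Each episode starts at level $0$. Step $h$ at level $l$ has *index* $k=lH+h$, and its observation depends on the signs only through $\sigma_{<k}$. The action receives a score $w_h\in[-W,W]$.

Steps are grouped into blocks of length $B$, the last of which may be incomplete. A complete block is *passed* if its average score is at least $\tau$, and the level then rises by one. The memory stores the level and the running score.

We regard deployment as episode $n+1$. A step is *new* if no earlier episode played at its level. The levels played so far form an initial segment, and indices increase within an episode. So the index of a new step exceeds every index used before it.

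**Lemma D.1.** *Suppose that $n+1\le H$, that $B\ge2(W/\tau)^2\log(H^2/\delta)$, and that the score of every new step has mean zero given all earlier steps. Then with probability at least $1-\delta$, at most $n$ blocks are passed at deployment.*

**Proof.** Whether a block is new is known when it starts. By Azuma's inequality, a new block is passed with conditional probability at most $e^{-B\tau^2/(2W^2)}\le\delta/H^2$. There are at most $H^2$ blocks, so with probability at least $1-\delta$ no new block is passed.

On this event each episode plays at most one new level, and training plays at most $n$ levels. At deployment only those levels can be passed, each at most once. ∎

We define rewards from a function $\chi(s,a)\in[-1,1]$ by
$$r(s,a)=\tfrac12+\tfrac14\big(\chi(s,a)-\bar\chi(s)\big),\qquad\bar\chi(s)=\mathbb E_{a\sim\pi^\star}\chi(s,a).$$
The expert's mean reward is $1/2$ in every state. The instance is therefore $1$-recoverable, and
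$$J(\pi^\star)-J(\hat\pi)=\tfrac14\,\mathbb E^{\hat\pi}\sum_h\big(\bar\chi(s_h)-\chi(s_h,a_h)\big).\tag{8}$$

### D.4 Proof of Theorem 3.2

Since $\mathrm{fat}\le\mathrm{sfat}$, exactly one case holds. Both upper bounds use the consequence of the performance difference identity that
$$J(\pi^\star)-J(\hat\pi)\le\mu\,\mathbb E^{\hat\pi}\sum_h\|\hat\pi_h-\pi^\star(x_h)\|_1.\tag{9}$$

**Case 1.** Apply Lemma B.3 to $\Pi$ with $m=n$, so that $\log N\le\mathrm{sfat}(\Pi,\gamma)\log(3n/\gamma)$. Aggregate the forecasters by exponential weights with the square loss. On $[0,1]$ this has regret at most $2\log N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

Let $\hat p_t(x,a)$ be the aggregate prediction in round $t$ for input $(x,a)$. In episode $t$, execute the Euclidean projection of $\hat p_t(x,\cdot)$ onto $\Delta(\mathcal A)$. Then draw $(h,a)$ uniformly, and update on the input $z_t=(x_h,a)$ with label $\mathbb 1\{a_h^\star=a\}$.

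The accurate forecaster loses at most $8\gamma$ more than $\pi^\star$ per round, and the label has conditional mean $\pi^\star(z_t)$. Hence
$$\frac1n\sum_t\mathbb E\big(\hat p_t(z_t)-\pi^\star(z_t)\big)^2\le\frac{2\log N}n+8\gamma .$$
Projection does not increase Euclidean error. By (9), the policy of a random episode has expected regret at most $\mu AH\sqrt{2\log N/n+8\gamma}$. Choosing first $\gamma$ and then $n$, both independent of $H$, makes this at most $\varepsilon H$.

**Case 2, upper bound.** Train the steps in order. Once $\hat\pi_1,\dots,\hat\pi_{h-1}$ are fixed, $2m$ episodes give $2m$ independent labeled observations at step $h$. Fit $\hat\pi_h$ by Proposition 2.1 with horizon one. For $\gamma$ and $m$ depending only on $(\Pi,\varepsilon,\mu)$, its expected $\ell_1$ error is at most $\varepsilon/\mu$. By (9), $2mH$ episodes suffice.

**Case 2, lower bound.** Take the tree of Lemma B.4 with $K=H^2$ and $\eta=\alpha/(64H^2)$. Build a ladder with expert $\pi_\sigma$. At index $k$, show $x_v$ for $v=\sigma_{<k}$, and use
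$$w=\chi=\frac{2\alpha\,\sigma_k}{u_v^+(b_v)-u_v^-(b_v)}\Big(\mathbb 1\{a=b_v\}-\frac{u_v^+(b_v)+u_v^-(b_v)}2\Big)\in[-1,1].$$
This has mean $\alpha$ under $u_v^{\sigma_k}$, so $\bar\chi\ge\alpha-\eta$. Set
$$\tau=\alpha/2,\qquad\delta=\alpha/64,\qquad B=\lceil8\alpha^{-2}\log(64H^2/\alpha)\rceil,$$
and suppose $(n+1)B\le\alpha H/8$.

Replace each training label by a sample from $u_v^{\sigma_k}$. The modified process can be coupled with the original except with probability $nH\eta\le\alpha/64$. In the modified process, everything that precedes a new step of index $k$ depends only on $\sigma_{<k}$ and independent randomness. So do the observation and the action at that step. Its score therefore has conditional mean zero, and Lemma D.1 applies.

With probability at least $1-\alpha/32$, at most $n$ blocks are passed at deployment. Allowing for the incomplete block, the total score is then at most $(n+1)B+\alpha H/2$. By (8), the average regret is at least
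$$\frac{\alpha H}4\Big(1-\frac1{32}-\frac18-\frac12-\frac1{32}\Big)>\frac{\alpha H}{16}.$$
Thus $n_{\rm on}\ge\alpha H/(8B)-1$.

**Case 3.** Put $\mu'=30/\alpha\le\sqrt H$. By (1), $\mathrm{fat}(\Pi_{\mu'},10/\sqrt H)=\infty$. For every $n$, Lemma C.1 gives regret greater than $H/20$ on a $\mu'$-recoverable instance. Dividing its rewards by $\mu'$ gives a $1$-recoverable instance with regret greater than $\alpha H/600$. ∎

## E Proofs from Section 4

### E.1 Proof of Theorem 4.1

Let $\gamma=\sqrt{3\log(32n/\alpha)/H}$. Take a set $(x_i,b_i,\theta_i)_{i\le m}$ that is $\gamma$-shattered by $\sqrt{\Pi_0}$, with $m\ge8nA\log(H+1)$ and associated policies $\pi_\sigma$. Draw $\sigma$ and a sign $\xi$ independently and uniformly. The expert equals $\pi_\sigma$ on $\mathcal X_0$ and $u_\xi$ at $x_0$.

The first $T=\lfloor H/2\rfloor$ steps are as in Lemma C.1. Let $\hat\sigma_i=1$ if $\sqrt{\bar p}>\theta_i$, and $\hat\sigma_i=-1$ otherwise. If $\hat\sigma_i=\sigma_i$, the observation remains $x_i$. Otherwise it becomes $x_0$ for the rest of the episode.

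Rewards equal $1/2$ except at $x_0$, where
$$r(a)=\tfrac12+\tfrac\xi2\big(\mathbb 1\{a=b\}-u_\xi(b)\big).$$
The expert's mean reward is $1/2$ in every state, so the instance is $1$-recoverable.

Let $p=\pi_\sigma(b_i\mid x_i)$. By the Chernoff bound, the expert reaches $x_0$ with probability at most
$$\exp\big(-T\,D_{\mathsf{KL}}(\mathrm{Ber}(\theta_i^2)\,\|\,\mathrm{Ber}(p))\big)\le e^{-T(\sqrt p-\theta_i)^2}\le e^{-T\gamma^2}\le\frac\alpha{32n}.$$
Replace the dataset by one in which the observation never changes. This alters the learner's expected reward by at most $\alpha H/32$.

With the modified dataset, (4) applies. The learned policy therefore reaches $x_0$ with probability at least $1/4$. Neither the modified dataset nor the dynamics depend on $\xi$, so the deployment trajectory is independent of $\xi$. Averaged over $\xi$, every action at $x_0$ earns
$$\tfrac12-\tfrac14\big(u_+(b)-u_-(b)\big)\le\tfrac12-\tfrac\alpha2 .$$
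The average regret with the true dataset is thus at least $\frac14\cdot\frac H2\cdot\frac\alpha2-\frac{\alpha H}{32}=\frac{\alpha H}{32}$. ∎

### E.2 Proof of Corollary 4.1

All action probabilities lie in $[1/4,3/4]$. On this interval the logit and the square root are monotone and bi-Lipschitz, and $\sqrt H\varphi'$ is of order $\kappa$. The dimensions of $\Pi_\mu$ at scale $t/\sqrt H$ are therefore bounded above and below by those of the logit class at scales of order $t/\kappa$.

We also use the fact that $2^{\mathrm{sfat}(\mathcal F,\gamma)}$ is at most the $2\gamma$-packing number of $\mathcal F$ in the sup norm. Indeed, the functions for two distinct paths differ by at least $2\gamma$ at the node where the paths split.

- **Thresholds.** The ordinary dimension is at most one. Binary search shows that the sequential dimension is infinite.
- **Nondecreasing functions.** The ordinary dimension is of order $1/\gamma$. The sequential dimension is infinite, since the class contains step functions. For a spare observation, take $\mathcal X_0=[0,1/2]$ with values in $[-1,0]$, and $x_0=1$ with value $0$ or $1$.
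- **Linear functions.** A shattered tree of depth $m$ gives $m\gamma\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt m$. Orthonormal vectors show that both dimensions are of order $\gamma^{-2}$. For a spare observation, reserve one coordinate with coefficient $\pm1/\sqrt2$, and restrict the remaining coefficients to norm at most $1/\sqrt2$.
- **Lipschitz functions.** A grid and the classical sup-norm entropy bound show that both dimensions are of order $\gamma^{-d}$. Take $\mathcal X_0=[0,1/2]^d$ with $|f|\le1/4$, and $x_0=(1,\dots,1)$ with value $\pm1/4$.
- **The class on $\mathbb N$.** It is totally bounded in the sup norm, so its sequential dimension is finite at all scales. Its ordinary dimension is at least $e^{c/\gamma}$ for small $\gamma$. The point $x_0=1$ is spare over the rest.

In the last four cases, the subclass $\Pi_0$ has the same dimension lower bound, up to constants. The offline entries follow from Theorems 2.1 and 4.1. For the last row, take $\log n$ to be a small multiple of $H^{1/3}$. The online entries follow from Theorem 3.2, and the rates for general $\mu$ follow from Theorem 3.1. ∎

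### E.3 Proof of Theorem 4.2

**The instance.** Let $\gamma=\frac1{16}(64H^4)^{-1/d}$, and let $\mathcal Z\subset[0,1]^d$ be a grid with spacing $2\gamma$. It has at least $64H^4$ points. Give each $z\in\mathcal Z$ an independent uniform sign $\omega(z)$. The function $f=\gamma\omega$ extends to a $1$-Lipschitz function bounded by $\gamma$.

Define
$$u_k=\tfrac12+\sum_{j<k}2^{-j-1}\sigma_j,\qquad\theta=u_{H^2+1},$$
so that $\mathrm{sign}(\theta-u_k)=\sigma_k$. Build a ladder that shows $(u_k,z)$ at index $k$, with $z$ drawn uniformly from $\mathcal Z$ at every step. The expert's mean action there is $\sigma_k/2+\gamma\omega(z)$. Use
$$\chi=a\sigma_k,\qquad w=a\Big(\sigma_k-\frac{\omega(z)}{2\gamma}\Big).$$
Then $\bar\chi\ge1/2-\gamma\ge7/16$ and $|w|\le1/\gamma$. Set
$$\tau=1/8,\qquad\delta=1/256,\qquad B=\lceil128\gamma^{-2}\log(256H^2)\rceil,$$
and suppose $(n+1)B\le H/16$.

Training and deployment draw at most $H^2$ grid points. These are distinct except with probability $1/128$. At that cost, we may assume that $\omega$ is drawn afresh at every step.

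**Interventions do not help to pass.** At a new step, $\sigma_k$ and $\omega$ are independent uniform signs given the past and the observation. The label satisfies
$$\mathbb P(a^\star=y\mid\sigma_k,\omega)=\tfrac12\big(1+y(\sigma_k/2+\gamma\omega)\big).$$
After the label is seen, the conditional means of $\sigma_k$ and $\omega$ are therefore $a^\star/2$ and $\gamma a^\star$. So $\sigma_k-\omega/(2\gamma)$ still has conditional mean zero. The score has mean zero whatever action the learner chooses, with or without the label. By Lemma D.1, at most $n$ blocks are passed at deployment, except with probability $1/256$.

**Good performance forces passing.** At deployment there are no labels, so $a\omega/(2\gamma)$ is a martingale difference at every step. By Azuma's inequality, its average is at most $1/8$ in every complete block, except with probability $1/256$. On this event, the average of $\chi=w+a\omega/(2\gamma)$ is at most $1/4$ in every complete block that is not passed.

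The total failure probability is at most $1/64$. Hence
$$\mathbb E\sum_h\chi(s_h,a_h)\le(n+1)B+\frac H4+\frac H{64}\le\frac{21H}{64}.$$
By (8), the average regret is at least $\frac H4\big(\frac7{16}-\frac{21}{64}\big)>\frac H{40}$. Thus $n_{\rm int}\ge H/(16B)-1=\Omega(H^{1-8/d}/\log H)$. ∎

## F Proof of Proposition 5.1

Let $\theta^\star=3$. The observations are $x_1=2$, $x_2=0$, and $x_{h+1}=x_h+2^{-h}a_h$ for $2\le h\le H$. The memory stores $a_1$, and every step pays $\mathbb 1\{a_1=1\}$.

All observations are at most $2$. Every $\theta>2$ therefore has the same likelihood as $\theta^\star$, and every $\theta\le2$ has regret $H/2$. It suffices to find some $\theta\le2$ with strictly larger likelihood than $\theta^\star$.

For $h\ge2$, the difference $x_{H+1}-x_h$ has the sign of $a_h$. Let $\theta_0<1$ be the largest value of $x_{H+1}$ among the $n$ trajectories, and call a trajectory that attains it the *top* trajectory. Compare $\theta_0$ with $\theta^\star$ step by step.

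- If $h\ge2$ and $a_h=1$, then $x_h<x_{H+1}\le\theta_0$. Both policies assign probability $3/4$.
- If $h\ge2$ and $a_h=-1$, then $\theta^\star$ assigns $1/4$ and $\theta_0$ assigns at least $1/4$. On the top trajectory $x_h>\theta_0$, so $\theta_0$ assigns $3/4$.
- At $h=1$, the log-likelihood of $\theta_0$ is smaller by at most $\log3$ per trajectory.

So $\theta_0$ gains at least $(Z-n)\log3$ in log-likelihood, where $Z$ counts the actions $-1$ at steps $h\ge2$ of the top trajectory.

In each trajectory this count is $\mathrm{Binomial}(H-1,1/4)$. By Hoeffding's inequality and a union bound, all $n$ counts exceed $(H-1)/8\ge n$ with probability at least $1-ne^{-(H-1)/32}$. On that event, every minimizer of the log loss has $\theta\le2$. ∎
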